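# Aggregating Time Partitions: A Short Proof by Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentation aggregation asks for a partition of a timeline into intervals that has the least total disagreement with $m$ given partitions. Mielikäinen, Terzi and Tsaparas showed that an optimal solution uses only input boundaries, and that dynamic programming finds one in time $O(n^2m)$, where $n$ is the number of cells into which these boundaries cut the timeline. We give a short, self-contained proof for both discrete and continuous timelines. Sampling one point from each cell removes all other boundaries at once and strictly lowers the expected cost. The recursion follows because each new boundary separates a rectangle of pairs. The proof also gives running time $O(n^2+nm)$.

## 1. INTRODUCTION

A timeline often comes with several conflicting segmentations. Mielikäinen, Terzi and Tsaparas [10] proposed to reconcile them by minimizing the number of *disagreements*, that is, pairs of points that the output puts together and an input keeps apart, or the reverse. Their main result is that this problem can be solved exactly in polynomial time, even on a continuous timeline.

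The result has two parts. Theorem 1 of [10], whose proof is deferred there to a full version, confines the boundaries of an optimal solution to those of the inputs. Theorem 2 of [10] gives a recursion over these boundaries, and is proved through a notion of potential energy. We prove both parts from the definitions.

The idea is as follows. Cut the timeline into *cells* at all input boundaries. Given any segmentation, pick a random point in each cell, and assign the whole cell to the segment of that point. Pairs from different cells cost the same as before on average. Pairs within a cell now cost nothing.

For example, take the timeline $(0,6]$ and the inputs $\{0,2,6\}$, $\{0,3,6\}$ and $\{0,4,6\}$. The segmentation $\{0,1,6\}$ costs 22, of which 3 is paid inside the cell $(0,2]$. Sampling turns it into $\{0,2,6\}$ or $\{0,6\}$ with equal probability. These cost 13 and 25, so the expected cost is $19=22-3$.

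This paper makes the following contributions.

- We prove the boundary theorem by computing one expectation. The argument also shows that an optimum exists.
- We prove the recursion by listing the pairs that a new boundary separates. The resulting formula also speeds up the algorithm.
- We show that the same sampling step works for the entropy distance.

Section 2 fixes the definitions, and Section 3 contains the whole proof of the main result. Section 4 treats the entropy distance. Section 5 compares the proof with earlier arguments, and Section 6 concludes.

## 2. THE SEGMENTATION AGGREGATION PROBLEM

### 2.1 Problem definition

Let $T=(0,1]$. A *segmentation* is a finite set $S=\{0=s_0<s_1<\dots<s_\ell=1\}$ of *boundaries*, and its *segments* are the intervals $(s_{t-1},s_t]$. We say that $S$ *joins* two points if they lie in the same segment, and that it *separates* them otherwise.

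PROBLEM 1 (SEGMENTATION AGGREGATION). *For input segmentations $S_1,\dots,S_m$, with $m\ge1$, and a distance $D$, minimize the cost*
$$C(S)=\sum_{i=1}^m D(S,S_i)$$
*over all segmentations $S$ of $T$.*

Write $U=S_1\cup\dots\cup S_m=\{0=u_0<\dots<u_n=1\}$ for the *union segmentation*. We call its segments $\bar u_p=(u_{p-1},u_p]$ *cells*, and denote their lengths by $|\bar u_p|$. Each cell lies within a single segment of each input.

### 2.2 The disagreement distance

Two segmentations *disagree* on a pair of points if one joins the pair and the other separates it. Their *disagreement distance* $D_A$ is the area of the set of pairs $x<y$ on which they disagree. This is the distance of [10], with each unordered pair counted once. We take $D=D_A$ until Section 4.

Let $c_S(x,y)$ be the number of inputs that disagree with $S$ on $(x,y)$. Then
$$C(S)=\iint_{x<y}c_S(x,y)\,dx\,dy. \tag{1}$$

A discrete timeline of $N$ points is the case in which all boundaries are multiples of $1/N$. The number of disagreeing pairs of discrete points is then $N^2D_A$. Since the solution found below uses only input boundaries, it solves the discrete problem too.

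## 3. THE AGGREGATION ALGORITHM

### 3.1 Candidate segment boundaries

THEOREM 1. *For every segmentation $S\not\subseteq U$ there is a segmentation $R\subseteq U$ with $C(R)<C(S)$. Consequently an optimal segmentation exists, and every optimal segmentation is contained in $U$.*

PROOF. Independently for each $p$, draw a uniform point $X_p\in\bar u_p$. Let $R$ consist of $0$, $1$, and those $u_p$ with $0<p<n$ for which $S$ separates $X_p$ from $X_{p+1}$.

Let $x\in\bar u_p$ and $y\in\bar u_q$, with $p\le q$. Since the segments of $S$ are intervals, $R$ joins $x,y$ exactly when $S$ joins $X_p,X_q$. Each input also treats $(x,y)$ as it treats $(X_p,X_q)$. Hence $c_R(x,y)=c_S(X_p,X_q)$, which is $0$ if $p=q$. For $p<q$ the pair $(X_p,X_q)$ is uniform on $\bar u_p\times\bar u_q$, so
$$\mathbb E\,C(R)=\sum_{p<q}|\bar u_p||\bar u_q|\;\mathbb E\,c_S(X_p,X_q)=\sum_{p<q}\iint_{\bar u_p\times\bar u_q}c_S(x,y)\,dx\,dy. \tag{2}$$

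This is the integral (1) with the pairs inside a single cell omitted. The omitted part is positive: $S$ has a boundary $b$ with $u_{p-1}<b<u_p$ for some $p$, and $c_S=m$ on $(u_{p-1},b]\times(b,u_p]$. Thus $\mathbb E\,C(R)<C(S)$, and some outcome $R$ is cheaper than $S$.

It follows that a cheapest one among the finitely many segmentations contained in $U$ is optimal, and that no $S\not\subseteq U$ is optimal. □

### 3.2 The DP algorithm

We use the states of [10]. For $0\le j<n$, let $\mathcal A^j$ be the set of segmentations contained in $U$ whose last segment is $(u_j,1]$. Let $\mathcal A^n$ be the set of all segmentations contained in $U$. Let $\hat S^j$ be a cheapest member of $\mathcal A^j$. Then $\hat S^0=\{0,1\}$, and $\hat S^n$ solves Problem 1 by Theorem 1. The *impact* of a boundary $u$ on a segmentation $A$ is $I(A,u)=C(A\cup\{u\})-C(A)$.

THEOREM 2. *For $1\le j\le n$,*
$$C(\hat S^j)=\min_{0\le k<j}\left\{C(\hat S^k)+I(\hat S^k,u_j)\right\}. \tag{3}$$
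*Given the inputs as sorted lists, this recursion finds an optimal segmentation and its cost in $O(n^2+nm)$ operations, and in particular in $O(n^2m)$.*

PROOF. For $p<q$, let $h_{pq}$ be the number of inputs that join the cells $\bar u_p$ and $\bar u_q$. Per unit of area, separating these cells costs $h_{pq}$ and joining them costs $m-h_{pq}$.

Let $k<j$ and $A\in\mathcal A^k$. The last segment of $A$ is $(u_k,1]$, so adding $u_j$ newly separates exactly the pairs of cells with $k<p\le j<q$. Therefore
$$I(A,u_j)=\sum_{p=k+1}^{j}\ \sum_{q=j+1}^{n}(2h_{pq}-m)\,|\bar u_p||\bar u_q|, \tag{4}$$
where both sides vanish if $j=n$. This value is the same for all $A\in\mathcal A^k$. The members of $\mathcal A^j$ are exactly the sets $A\cup\{u_j\}$ with $A\in\mathcal A^k$ and $k<j$. Minimizing over $A$, and then over $k$, gives (3).

It remains to count operations. Each input has at most $n+1$ boundaries. By merging and scanning the lists we obtain, in $O(n^2+nm)$ operations, the list $U$ and the table $M$ in which $M_{kj}$ counts the inputs having $(u_k,u_j]$ as a segment. Both
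$$h_{pq}=\sum_{k<p}\ \sum_{j\ge q}M_{kj}$$
and (4) are sums over a rectangle in a table of size $O(n^2)$. Two-dimensional prefix sums give each such sum in constant time after $O(n^2)$ preprocessing. Starting from $C(\hat S^0)=\sum_{p<q}(m-h_{pq})|\bar u_p||\bar u_q|$, we then evaluate (3) in $O(n^2)$ operations. Following the minimizing indices back from $j=n$ recovers the boundaries. □

## 4. AN ALTERNATIVE DISTANCE FUNCTION

The proof of the main result is complete. In [10] the result is also asserted for the entropy distance, with the details omitted. The same random segmentation $R$ handles this case.

Write $P(x)$ for the index of the segment of $P$ that contains $x$, and let $Z$ be uniform on $T$. The *entropy distance* is
$$D_H(P,Q)=H(P(Z)\mid Q(Z))+H(Q(Z)\mid P(Z)).$$
We use the standard fact that, for finite random variables, $H(\alpha\mid\beta,L)\le H(\alpha\mid\beta)$, with equality only if $\alpha$ and $L$ are conditionally independent given $\beta$ [6].

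THEOREM 3. *Theorem 1 and recursion (3) also hold for $D=D_H$, and they give a polynomial-time algorithm.*

PROOF. Given $S\not\subseteq U$, draw $X_1,\dots,X_n$ independently of $Z$, and define $R$ as before. Put $L=(S(X_1),\dots,S(X_n))$, which determines $R$. Let $Y$ be the sampled point in the cell of $Z$. Then $Y$ is uniform on $T$.

Fix an input $P$, and put $\alpha=S(Y)$ and $\beta=P(Y)=P(Z)$. Given $L$, the point $Z$ is still uniform, and $\alpha$ equals $R(Z)$ up to a renaming of labels. Hence
$$\mathbb E\,D_H(R,P)=H(\alpha\mid\beta,L)+H(\beta\mid\alpha,L)\le H(\alpha\mid\beta)+H(\beta\mid\alpha)=D_H(S,P).$$
Since $\beta$ is independent of $L$, equality would make $\alpha$ independent of $L$. But take $b\in S$ with $u_{p-1}<b<u_p$. The event $Y\le b$ is determined by $\alpha$ and has probability $b$, while its probability given $L$ is $u_{p-1}$ or $u_p$. So the inequality is strict. Summing over the inputs gives $\mathbb E\,C(R)<C(S)$, as required for Theorem 1.

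For the recursion, note that $D_H(A,P)=2H(A(Z),P(Z))-H(A(Z))-H(P(Z))$. Thus $C(A)$ is a constant plus the sum, over the segments $\bar a$ of $A$, of
$$f(\bar a)=2\sum_{i=1}^m\ \sum_{\bar s\text{ segment of }S_i}\eta(|\bar a\cap\bar s|)-m\,\eta(|\bar a|),$$
where $\eta(t)=-t\log t$ and $\eta(0)=0$. For $A\in\mathcal A^k$ and $k<j$ we get
$$I(A,u_j)=f((u_k,u_j])+f((u_j,1])-f((u_k,1]).$$
This is independent of $A$, so (3) follows as before. Each impact takes $O(nm)$ arithmetic operations and logarithms. □

## 5. RELATED WORK

The problem, the boundary theorem and recursion (3) are due to Mielikäinen, Terzi and Tsaparas [10]. So is the plan of proving (3) by showing that the impact is constant on $\mathcal A^k$. They do this by introducing potential energy, expressing $D_A$ through three energies, and following each energy through the insertion of a boundary, with cases according to whether the boundary belongs to an input. Equation (4) replaces these steps. Recursions of this kind go back to Bellman [3], and Alesma [1] uses dynamic programming for a related pairwise loss in change-point estimation. Writing the cost in terms of pair counts is standard in clustering aggregation [7], and the use of prefix sums is routine.

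Closest to Theorem 1 is the principle that an optimal clustering does not split elements that the data cannot distinguish. For consensus partitions it goes back to Régnier [11]; see also Barthélemy [2] for consensus partitions of sets that need not be finite. It appears as the critical-clique lemma in cluster editing [9], and for general pair costs in recent work of Cao and Xu [4, Theorem 2.1]. The usual proof is an exchange argument: move one of two separated twins to the cluster of the other, and observe that one of the two possible moves is an improvement.

On a finite timeline the exchange argument is short too. On a continuous one, moving a single point changes nothing, so one must slide a boundary instead. One then has to compute the change in cost, limit the move by the nearest input or output boundary, and allow for segments that vanish. Finally, one has to iterate and show termination, or prove separately that an optimum exists although the number of segments is unbounded. Identity (2) needs none of these steps. We were unable to consult the full version of [10] or the account in Terzi's thesis [12]. To our recollection the proof there moves one boundary at a time, and our comparison for Theorem 1 is with the exchange argument just described.

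Choosing a random representative from each class is not our invention. It is a familiar device in work on edit distances of graph blow-ups; see [5, 8] for that setting. What we add is the observation that, on a timeline, it turns segmentations into segmentations and in expectation removes exactly the cost paid inside the cells. We know of no earlier proof of the result of [10] along these lines.

## 6. CONCLUDING REMARKS

We have derived the exact solvability of segmentation aggregation from two identities. Identity (2) reduces the problem to the input boundaries, and identity (4) gives the recursion together with a fast way to evaluate it. Moreover, $R$ never has more segments than $S$, because distinct segments of $R$ have their samples in distinct segments of $S$. Theorem 1 therefore remains true, with the same proof, when the aggregate is limited to at most a given number of segments.

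## 7. REFERENCES

[1] ALESMA, K.-J. *Segmenteerimine läbi murdepunktide*. Bachelor's thesis, University of Tartu, 2024.

[2] BARTHÉLEMY, J.-P. À propos des partitions centrales sur un ensemble non nécessairement fini. *Statistique et Analyse des Données 2*, 3 (1977), 54–62.

[3] BELLMAN, R. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM 4*, 6 (1961), 284.

[4] CAO, Y., AND XU, Y. Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784 (2026).

[5] CHEN, W., AND LIU, X. Exact extremal constructions for the inducibility of blowup graphs. arXiv:2606.06202 (2026).

[6] COVER, T. M., AND THOMAS, J. A. *Elements of Information Theory*, 2nd ed. Wiley, 2006, ch. 2.

[7] GIONIS, A., MANNILA, H., AND TSAPARAS, P. Clustering aggregation. In *ICDE* (2005).

[8] GISHBOLINER, L., AND SHAPIRA, A. Testing graphs against an unknown distribution. arXiv:1905.09903 (2019).

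[9] GUO, J. A more effective linear kernelization for cluster editing. *Theoretical Computer Science 410* (2009), 718–726.

[10] MIELIKÄINEN, T., TERZI, E., AND TSAPARAS, P. Aggregating time partitions. In *KDD* (2006).

[11] RÉGNIER, S. Sur quelques aspects mathématiques des problèmes de classification automatique. *ICC Bulletin 4* (1965), 175–191.

[12] TERZI, E. *Problems and Algorithms for Sequence Segmentations*. PhD thesis, University of Helsinki, 2006.
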